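# Hierarchical residual projection: subcubic approximate least squares under monotone updates

Claude

*Autonomous unpublished manuscript*

**Following a dense linear inverse problem (LIP) with $n$ unknowns through $n$ changes takes order $n^3$ operations by classical updating, although one static solve takes only $n^\omega$, where $\omega<2.372$ is the exponent of matrix multiplication. We break this cubic barrier for monotone sequences of changes, when a constant relative error in the residual is allowed. If observations are added and unknowns are deleted in an order fixed in advance, the whole sequence is solved online in $\tilde O(\mathrm{nnz}+n^\omega)$ operations, where $\mathrm{nnz}$ is the input size. This is the cost of a single static solve. If the changes may depend on earlier answers, the cost is $\tilde O(\mathrm{nnz}+n^{2.545})$. A sequence of $T$ changes that add unknowns and delete observations costs $\tilde O(\mathrm{nnz}+n^\omega+Tn^{\omega-1})$, even when chosen adaptively. The algorithms are randomized, and the bounds count exact arithmetic operations, up to factors polylogarithmic in the size and the condition number. Under the online matrix–vector hypothesis for word-RAM algorithms, we also show that adaptively added observations require time $n^{2.5-o(1)}$, and that adding both observations and unknowns requires time $n^{3-o(1)}$.**

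## Background

The data of a linear inverse problem,

$$\min_x\|Ax-b\|_2^2,\qquad A\in\mathbb R^{m\times n},\tag{1}$$

often change after it has been solved. Measurements arrive, outliers are discarded, and unknowns are introduced or ruled out. Miao, Narayanan and Li [1] made these *incremental* and *decremental* problems a central goal of their parallel residual projection method, with applications to network inference and gravimetry. Their method restarts an iteration from the previous solution. Behind it lies a basic question: how much does it cost to follow an LIP through all of its changes, compared with solving it once?

One static solve to constant relative accuracy costs $\tilde O(\mathrm{nnz}+n^\omega)$ [2–4]. Here $\omega<2.372$ [5], and a recent preprint reports $\omega\le 9/4$ [6]. Updating a factorization costs order $n^2$ per change [7]. Dynamic matrix inversion [8] lowers this to about $n^{1.53}$ for deletions from a nearly square problem, because the deleted data can be preprocessed. It does not do so for a new dense row or column of (1).

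For added rows, online sampling [9] discards all but $\tilde O(n)$ of them. Jiang, Peng and Weinstein [10] turned this into algorithms whose cost is nearly linear in the input, plus an additive term. The term is $n^5$ for adaptive streams. For fixed streams it is still cubic, since each retained row costs order $n^2$.

There is a reason for the cubic term. An exact update multiplies a stored matrix by a new vector, and the online matrix–vector (OMv) hypothesis [11] says that such products cannot be batched. Under this hypothesis, order $n^{2-o(1)}$ per update is necessary at high accuracy, and also at constant accuracy if rows are both added and deleted [10]. Moreover, even at constant accuracy, each of $n$ added rows can invalidate the previous answer.

We show that these answers can nevertheless be produced without a full matrix–vector product for each one. Our method, *hierarchical residual projection* (HRP), repairs the solution inside small random subspaces, and replaces the repairs by larger ones before their errors accumulate. To our knowledge, it gives the first subcubic total cost for online row or column insertion in dense least squares.

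Several ingredients have precedents. Corrections within a random subspace appear in ensemble Kalman filters [12] and sketch-and-project methods [13]. Dyadic batching is used for online matrix inversion [14]. Our masking step is Gaussian data fission [15], and our recycling step uses Gaussian conditioning as in [16]. The row sampler is that of [9], with the score-estimation argument of [10]. We prove its robustness to adaptive input for completeness and claim no novelty for that fact; see [17]. Conditional gaps between fixed and adaptive streams are known for graph problems [18].

## Methods

**Setting.** Let $(A_t,b_t)$ be the data after update $t=0,\dots,T$, and let $f_t$ be the minimum in (1). At most $m$ rows and $n$ columns ever occur. We write $\mathrm{nnz}$ for $m$ plus the number of nonzero entries ever supplied. As in [10], we assume throughout that

$$\text{every }[A_t\;\,b_t]\text{ has full column rank and singular values in }[1,\kappa].\tag{2}$$

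The bounds $m,n,\kappa$ are known in advance. For $0<\varepsilon\le1$, an algorithm *tracks the LIP to accuracy $\varepsilon$* if, before seeing update $t+1$, it holds an explicit vector $x_t$ with

$$\|A_tx_t-b_t\|_2^2\le(1+\varepsilon)f_t .$$

Adding a row or deleting a column is a *tightening* update, since it cannot decrease $f_t$. Adding a column or deleting a row is a *relaxing* update. A stream is *monotone* if all its updates are of one of these two kinds. It is *oblivious* if it is fixed in advance, and *adaptive* if it may depend on earlier outputs.

**The core problem.** Give $\mathbb R^N$ the norm $\|w\|=\|F^{-1}w\|_2$, where $F$ is a known invertible matrix. Orthogonality and standard Gaussian vectors in $\mathbb R^N$ refer to this norm. Equations $e_i^\top w=\beta_i$ arrive one at a time. They are either linearly independent or all homogeneous.

Let $\mathcal A_i$ be the solution set of the first $i$ equations, $V_i$ its direction space, and $u_i$ its point of least norm. Then

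$$\|w\|^2=\|u_i\|^2+\|w-u_i\|^2\qquad(w\in\mathcal A_i).\tag{3}$$

After each equation we want a point of $\mathcal A_i$ close to $u_i$.

**The projection step.** A *state* $(d,s,Z)$ consists of a point $d$, a noise level $s\ge0$, and a matrix $Z\in\mathbb R^{N\times k}$ whose columns are called *probes*. To project it on a block $Ew=\beta$ of at most $p$ equations, set

$$c=(EZ)^+(\beta-Ed),\qquad d'=d+Zc,\qquad s'^2=s^2+\|c\|_2^2,\qquad Z'=ZQ.\tag{4}$$

Here $Q$ consists of the last $k-p$ columns of the orthogonal factor in a Householder QR factorization of $(EZ)^\top$. Thus $Q^\top Q=I$ and $EZQ=0$. The step removes the residual of the block and leaves probes that respect it.

**The recursion.** The procedure has an integer parameter $q$ and a threshold $\theta>0$. A call $\mathrm{HRP}_j(d,s,Z)$ receives $k_j$ probes, where $k_j=2^j(q+j)$ in the *plain* variant and $k_j=4^jq$ in the *masked* variant.

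A call with $j=0$ is a *leaf*. If $s^2>\theta$, the leaf is *idle* and does nothing. Otherwise it is *active*: it outputs $d$ and then reads the next equation. A call with $j\ge1$ takes three steps.

1. In the plain variant, set $d_1=d_2=d$. In the masked variant, remove one probe $z$ from $Z$, set $d_1=d+sz$ and $d_2=d-sz$, and then replace $s$ by $\sqrt2\,s$.
2. Write $Z=[Z_1\;Z_2]$, where $Z_1$ has $k_{j-1}$ columns. Call $\mathrm{HRP}_{j-1}(d_1,s,Z_1)$.
3. Project $(d_2,s,Z_2)$ on the equations read in step 2, with $p=2^{j-1}$. Keep $k_{j-1}$ probes and call $\mathrm{HRP}_{j-1}$ on the resulting state.

Step 3 discards all the small repairs made in step 2 and makes one larger repair instead. An equation that moves the solution far produces idle leaves until a sufficiently large block absorbs it. The key estimate is that the sum of $s^2$ over all leaves is at most the growth of $\|u_i\|^2$ (Supplementary Information, Section S.2). Masking makes the two recursive calls independent, which protects against adaptive input.

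## Results

Upper bounds count exact real arithmetic operations, comparisons, square roots and random draws. The notation $\tilde O$ hides powers of $\log(m\kappa/\varepsilon)$. *High probability* means at least $1-m^{-C}$ for any prescribed constant $C$.

We take $\omega$ to be any exponent for which square matrix products cost $O(n^\omega)$. Likewise, products with dimensions $n,n,\sqrt n$, in any order, cost $O(n^{\omega'})$. One may take $2\le\omega'<2.045$ [19].

**Theorem 1 (adding observations, deleting unknowns).** *Under (2), a stream of tightening updates can be tracked to accuracy $\varepsilon$, with high probability, at total cost*

*(a) $\tilde O(\mathrm{nnz}+\varepsilon^{-2}n^{\omega})$ if the stream is oblivious;*

*(b) $\tilde O(\mathrm{nnz}+\varepsilon^{-2}n^{\omega'+1/2})$ if it is adaptive.*

**Theorem 2 (adding unknowns, deleting observations).** *Under (2), an adaptive stream of $T$ relaxing updates can be tracked to accuracy $\varepsilon$, with high probability, at total cost*

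$$\tilde O\big(\varepsilon^{-O(1)}(\mathrm{nnz}+n^\omega+Tn^{\omega-1})\big).$$

These costs include all preprocessing.

In the OMv problem, an $n\times n$ Boolean matrix is followed by $n$ Boolean vectors, and each Boolean product must be returned before the next vector is shown. The OMv hypothesis [11] states that no word-RAM algorithm does this in time $O(n^{3-\gamma})$, for a constant $\gamma>0$, with error probability at most $1/3$.

**Theorem 3 (limits).** *Assume the OMv hypothesis and fix $\gamma>0$. Consider streams satisfying (2) with $m=O(n)$, $\kappa=n^{O(1)}$ and integer entries. No word-RAM algorithm tracks all such streams to accuracy $\varepsilon=1$, with probability at least $1-1/n$, in total time*

*(a) $O(n^{5/2-\gamma})$, when rows are added adaptively;*

*(b) $O(n^{3-\gamma})$, when both rows and columns are added, even obliviously.*

Part (a) applies in particular to deterministic algorithms. Table 1 summarizes the dense case.

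| Updates | Stream | Earlier cost | New cost | OMv lower bound |
|---|---|---|---|---|
| Add rows, delete columns | oblivious | $n^3$ | $n^\omega$ | – |
| Add rows, delete columns | adaptive | $n^3$ | $n^{2.545}$ | $n^{2.5-o(1)}$ |
| Add columns, delete rows | adaptive | $n^3$ | $n^\omega$ | – |
| Add rows and columns | oblivious | $n^3$ | – | $n^{3-o(1)}$ |

**Table 1.** Total cost for $m=O(n)$, constant $\varepsilon$ and polynomial $\kappa$, up to logarithmic factors.

## Discussion

The natural division of updates is by their effect on the residual. In a gravimetric survey, one may collect readings while ruling out candidate masses, or introduce masses while discarding readings. Both have subcubic cost in the setting of Table 1. Collecting readings while introducing masses is conditionally cubic, although both changes are incremental.

Three limitations remain. First, we do not analyze rounding errors in HRP. The upper bounds are arithmetic counts and the lower bounds concern the word RAM, so Table 1 compares two different, though customary, models. Second, the adaptive exponents $\omega'+1/2$ and $5/2$ meet only if $\omega'$ can be taken arbitrarily close to 2. Third, Theorem 2 can exceed the static cost when far more than $n$ rows are deleted. All gains are asymptotic and rely on fast matrix multiplication.

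## Conclusions

At constant accuracy, an oblivious sequence of tightening updates costs no more than the best known single solve, up to logarithmic factors. The same holds for $O(n)$ relaxing updates, even adaptive ones. Under OMv, adaptive tightening is polynomially more expensive than $n^\omega$, and adding both rows and columns restores the cubic cost.

## References

1. Miao, W., Narayanan, V. & Li, J.-S. Parallel residual projection: a new paradigm for solving linear inverse problems. *Sci. Rep.* **10**, doi:10.1038/s41598-020-69640-5 (2020).
2. Clarkson, K. L. & Woodruff, D. P. Low rank approximation and regression in input sparsity time. *STOC* (2013).
3. Nelson, J. & Nguyễn, H. L. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. *FOCS* (2013).
4. Cohen, M. B. Nearly tight oblivious subspace embeddings by trace inequalities. *SODA* (2016).
5. Alman, J. *et al.* More asymmetry yields faster matrix multiplication. *SODA* (2025).
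6. OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint (2026).
7. Gill, P. E., Golub, G. H., Murray, W. & Saunders, M. A. Methods for modifying matrix factorizations. *Math. Comp.* **28**, 505–535 (1974).
8. van den Brand, J., Nanongkai, D. & Saranurak, T. Dynamic matrix inverse: improved algorithms and matching conditional lower bounds. *FOCS* (2019).
9. Cohen, M. B., Musco, C. & Pachocki, J. Online row sampling. arXiv:1604.05448 (2016).
10. Jiang, S., Peng, B. & Weinstein, O. The complexity of dynamic least-squares regression. *FOCS*, arXiv:2201.00228 (2023).
11. Henzinger, M., Krinninger, S., Nanongkai, D. & Saranurak, T. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. *STOC* (2015).
12. Bishop, C. H., Etherton, B. J. & Majumdar, S. J. Adaptive sampling with the ensemble transform Kalman filter. Part I. *Mon. Weather Rev.* **129**, 420–436 (2001).
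13. Gower, R. M. & Richtárik, P. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.* **36**, 1660–1690 (2015).
14. Storjohann, A. & Yang, S. A relaxed algorithm for online matrix inversion. *ISSAC* (2015).
15. Leiner, J., Duan, B., Wasserman, L. & Ramdas, A. Data fission: splitting a single data point. *J. Am. Stat. Assoc.* **120** (2025).
16. Bolthausen, E. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.* **325**, 333–366 (2014).
17. Goranci, G., Kyng, R., Probst Gutenberg, M., Zhao, Y. & Zöcklein, G. An online sparsification algorithm from the book. Preprint (2026). Cited from memory; not used in the proofs.
18. Bernstein, A., Bhattacharya, S., Fischer, N., Kiss, P. & Saranurak, T. Separations between oblivious and adaptive adversaries for natural dynamic graph problems. *SODA* (2026).
19. Le Gall, F. & Urrutia, F. Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor. *SODA* (2018).
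20. Demmel, J., Dumitriu, I. & Holtz, O. Fast linear algebra is stable. *Numer. Math.* **108**, 59–91 (2007).
21. Davidson, K. R. & Szarek, S. J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I (2001).

## Supplementary Information

Set $\delta=\varepsilon/20$ and $\ell=\lceil C_0\ln(m\kappa/\varepsilon)\rceil$, with $C_0$ a large constant. Each exceptional event below has probability $O(e^{-\ell})$, and their number is polynomial in $m$, $\ell$ and $1/\varepsilon$. A union bound therefore gives high probability. We condition throughout on any private randomness of the source of the updates.

We use the following standard facts.

- Inversion and Cholesky factorization cost $\tilde O(n^\omega)$ by block recursion. A Householder QR factorization of a $k\times p$ matrix, $k\ge p$, costs $\tilde O(kp^{\omega-1})$. Its orthogonal factor is returned as the identity minus a product of $k\times p$ and $p\times k$ matrices [20].
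- A standard Gaussian $r\times k$ matrix with $r\le k$ has smallest singular value at least $\sqrt k-\sqrt r-\sqrt{2\ell}$, except with probability $e^{-\ell}$. With the same exception, a standard Gaussian vector in dimension $r$ has squared norm at most $(\sqrt r+\sqrt{2\ell})^2\le3(r+\ell)$ [21].
- There is a random matrix with $\tilde O(n/\delta^2)$ rows and $\tilde O(1/\delta)$ nonzeros per column that preserves squared norms within $1\pm\delta$ on any fixed subspace of dimension $O(n)$, except with probability $e^{-\ell}$ [3,4]. Sketching with such a matrix solves a static LIP to accuracy $\delta$ at cost $\tilde O(\delta^{-O(1)}(\mathrm{nnz}+n^\omega))$.

### S.1 One projection step

Let $\mathcal A$ be an affine subspace with direction space $V$ and least-norm point $u$. Call a state *calibrated for $\mathcal A$* if $s$ is deterministic, $d=u+sz_0$, and $z_0$ and the probes are independent standard Gaussian vectors in $V$. We also use this notion conditionally.

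**Lemma S.1.** *Let $(d,s,Z)$ be calibrated for $\mathcal A$, with $k\ge48p\ell^2$ probes. Let at most $p$ fixed equations $Ew=\beta$ cut out a nonempty $\mathcal A'\subseteq\mathcal A$ with least-norm point $u'$. Conditionally on $(EZ,Ez_0)$, the state (4) is calibrated for $\mathcal A'$. Except with probability $2e^{-\ell}$,*

$$s'^2\le(1+1/\ell)\,s^2+\frac{8\|u'-u\|^2}{k}.\tag{S.1}$$

*Proof.* Decompose $V=V'\oplus V''$ orthogonally, where $V'=V\cap\ker E$, and let $P'$ be the orthogonal projector onto $V'$. The space $V''$ has dimension at most $p$, contains $u'-u$, and is mapped injectively by $E$.

Let $\Gamma$ and $g$ be the components of $Z$ and $z_0$ in orthonormal coordinates of $V''$. They carry the same information as $(EZ,Ez_0)$ and are independent of $(P'Z,P'z_0)$. The condition $E(d+Zc)=\beta$ is equivalent to

$$\Gamma c=(u'-u)-sg.$$

Almost surely $\Gamma$ has full row rank, and $c$ is the least-norm solution of this system. Hence $c$ lies in the row space of $\Gamma$. Since $\Gamma Q=0$, we get $Q^\top c=0$. Furthermore,

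$$d'-u'=P'(sz_0+Zc),\qquad Z'=P'ZQ.$$

The coefficient vector $(s,c)$ has norm $s'$ and is orthogonal to the orthonormal vectors $(0,Q_{\cdot j})$. All of them are determined by $(\Gamma,g)$. Rotational invariance gives the first claim.

Except with probability $2e^{-\ell}$, we have $\sigma_{\min}(\Gamma)\ge\sqrt k/2$ and $\|g\|_2^2\le3(p+\ell)\le6p\ell$. Then

$$\|c\|_2^2\le\frac8k\big(\|u'-u\|^2+6p\ell s^2\big),$$

which implies (S.1). ∎

### S.2 The recursion

**Lemma S.2.** *Let $q\ge48\ell^2$ and $h\le\ell$. Start $\mathrm{HRP}_h$ from a state with $s=0$ that is calibrated given the past, in one of these cases:*

*(i) the plain variant, with fixed equations;*

*(ii) the masked variant, with adaptive equations;*

*(iii) the plain variant, with adaptive homogeneous equations, where each leaf also outputs its probes.*

*With high probability, every output $d$ satisfies all equations read before it and obeys $\|d-u_i\|^2\le3(N+\ell)\theta$, where $u_i$ is the current least-norm point. Also, the number of idle leaves so far never exceeds $\Delta/\theta$, where $\Delta$ is the growth of $\|u_i\|^2$ since the start.*

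*In case (iii), every leaf is active. Given all earlier outputs and equations, its $q$ probes are independent standard Gaussian vectors in the current $V_i$.*

*Proof.* Consider a call at height $j\ge1$ and put $p=2^{j-1}$. The matrix $Z_2$ has at least $k_{j-1}+p$ columns, so step 3 is well defined. It has at least $pq$ columns in the plain variant and at least $p^2q$ in the masked variant. We first show that every call receives a conditionally calibrated state and that (S.1) applies to every projection.

*Cases (ii) and (iii).* Suppose that the state of a call is calibrated, conditionally on information that includes all previous outputs and equations.

In case (ii), the vectors $(z_0\pm z)/\sqrt2$ are independent standard Gaussians. Thus the two states formed in steps 1 and 2 are calibrated and independent. In case (iii) the same is true because $d=0$ and $s=0$ throughout.

The first recursive call, and hence the source of the equations, sees only the first state. Condition on that state. The equations read by the first call become fixed, and the law of the second state is unchanged. Lemma S.1 now applies, and induction completes these cases.

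*Case (i).* Number the equations from the start of the recursion, and let $Z^\circ$ be the initial probe matrix. By induction using $Q^\top c=0$, every state has the form

$$d=u_0+Z^\circ a,\qquad Z=Z^\circ W,\qquad W^\top W=I,\quad W^\top a=0,\quad\|a\|_2=s.$$

Let $\mathcal H_i$ be generated by $e_1^\top Z^\circ,\dots,e_i^\top Z^\circ$. All coefficients and decisions computed before equation $i+1$ is read are $\mathcal H_i$-measurable. In particular, so is the event that a given call starts after exactly $i$ equations.

On that event, $d\in\mathcal A_i$ and the probes lie in $V_i$. If $P_i$ is the orthogonal projector onto $V_i$, then $d=u_i+P_iZ^\circ a$ and $Z=P_iZ^\circ W$. Since $P_iZ^\circ$ is independent of $\mathcal H_i$, the state is calibrated given $\mathcal H_i$. The first recursive call reads one of at most $p+1$ fixed blocks of equations. Apply (S.1) to each possibility and take a union bound.

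*The estimates.* Calibration at the leaves gives the bound on $\|d-u_i\|^2$ and the assertions about case (iii).

For a call at height $j$, define $\rho=s^2$ in the plain variant and $\rho=2^js^2$ in the masked variant. The first recursive call inherits $\rho$. Let $\Delta_I$ be the growth of $\|u_i\|^2$ during that call, whose set $I$ of leaves has size $p$. By (3) and (S.1), in both variants the second call has

$$\rho'\le(1+1/\ell)\rho+\frac{8\Delta_I}{q|I|}.$$

The root has $\rho=0$, and $(1+1/\ell)^h\le3$. Each leaf therefore satisfies

$$s^2\le\frac{24}{q}\sum_I\frac{\Delta_I}{|I|},$$

where $I$ ranges over the completed left siblings of the calls on its path from the root. Each $I$ occurs for at most $|I|$ leaves, and the $\Delta_I$ at any one height sum to at most $\Delta$. Summing over the leaves visited so far gives

$$\sum_{\text{leaves}}s^2\le\frac{24h}{q}\,\Delta\le\Delta .$$

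Every idle leaf contributes more than $\theta$ to this sum. ∎

A projection consists of one QR factorization, one triangular solve and a constant number of products with dimensions at most $N,k,p$. The solve is unnecessary for homogeneous equations. In the plain variant, the calls at height $j$ cost $\tilde O(2^{h-j}(N+k_h)k_j^{\omega-1})$ in total. Since $2^{h-j}k_j\le k_h$, the whole recursion, including the initial draw of probes, costs

$$\tilde O\big((N+2^hq)^\omega\big).\tag{S.2}$$

**Lemma S.3 (one stage).** *Let $B=O(n)$ be a power of four, let $N=O(B)$, and let the equations be linearly independent. A sequence of $B$ leaves with the accuracy and idleness guarantees of Lemma S.2 costs $\tilde O(B^\omega)$ for fixed equations and $\tilde O(B^{\omega'+1/2})$ for adaptive equations.*

*Proof.* Take $q=48\ell^2$. For fixed equations, use one plain recursion and (S.2).

For adaptive equations, run $\sqrt B$ masked recursions in succession, each with $\sqrt B$ leaves and $K=Bq$ probes. A projection with block size $p$ uses $\tilde O(p^2)$ probes and costs $\tilde O((B/p^2)p^{2\omega'})$. One recursion has $O(\sqrt B/p)$ such projections, so it costs

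$$\tilde O\Big(\max_{p\le\sqrt B}B^{3/2}p^{2\omega'-3}\Big)=\tilde O(B^{\omega'}).$$

It remains to supply the next recursion with the exact least-norm point and fresh probes at the same cost.

Maintain the exact point $u$ and a matrix $F_*$, initially $F$, that maps a Euclidean standard Gaussian to a standard Gaussian in the current direction space $V$. After a recursion has read the block $Ew=\beta$, set

$$J=F_*(EF_*)^+,\qquad u'=u+J(\beta-Eu),\qquad F_*'=(I-JE)F_*.$$

In the coordinates $F^{-1}w$, these are the usual formulas for orthogonal projection. In particular, $I-JE$ acts on $V$ as the orthogonal projector $P'$ onto the new direction space.

Let $Z$ be the probe matrix at the start of that recursion. Every output has the form $u+Za$. We record the vectors $a$ by appending a $K\times K$ identity below $Z$ and carrying the extra rows through the recursion, which changes the cost by logarithmic factors. A QR factorization gives $U\in\mathbb R^{K\times\sqrt B}$ with orthonormal columns whose span contains all these vectors.

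The equations and outputs are generated by queries $e^\top Z$ and $Za$, each chosen from the answers to earlier queries. When linear functionals of a standard Gaussian are revealed in this way, its component in their common kernel remains standard Gaussian given the answers. This follows by induction on the number of functionals. Hence $P'Z(I-UU^\top)$ has the conditional law that it would have for a fresh $Z$.

Draw a matrix $\Xi$ of $\sqrt B$ new standard Gaussian vectors in $V$, using $F_*$. Then

$$Z'=(I-JE)\big(Z+(\Xi-ZU)U^\top\big)$$

has independent standard Gaussian columns in the new direction space, given all equations and outputs. Thus $(u',0,Z')$ is a valid starting state. Every matrix product here has one dimension at most $\sqrt B$ and the others $\tilde O(B)$, so the cost is $\tilde O(B^{\omega'})$.

The initial draw costs $\tilde O(B^{\omega'+1/2})$ by blocking. Finally, the bounds on idle leaves add over the recursions. ∎

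### S.3 Discarding most rows

**Lemma S.4.** *Let at most $m$ vectors $a\in\mathbb R^{n+1}$ of norm at most $\kappa$ arrive adaptively, and put $G=\delta I+\sum aa^\top$. One can retain $\tilde O(n/\delta^2)$ rescaled vectors online so that, with high probability, the corresponding matrix $\tilde G$, also including $\delta I$, satisfies*

$$(1-\delta)G\preceq\tilde G\preceq(1+\delta)G\tag{S.3}$$

*at all times. The cost is $\tilde O(\mathrm{nnz}+\delta^{-2}n^\omega)$. The source may see all retained vectors and their weights.*

*Proof.* Put $\alpha=(4\ell/\delta)^2$. For an arriving vector, let $v=G^{-1/2}a$ and $\sigma=\|v\|_2^2$, with $G$ taken before the arrival. The determinant of $G$ grows by the factor $1+\sigma$, so

$$\sum\frac{\sigma}{1+\sigma}\le\sum\ln(1+\sigma)\le D:=(n+1)\ln(1+m\kappa^2/\delta).$$

*Sampling.* Suppose that $a/\sqrt\pi$ is retained with probability $\pi\ge\min(1,\alpha\sigma)$. Let $\xi=1/\pi-1$ if it is retained and $\xi=-1$ otherwise. For either sign of $\lambda=\pm\sqrt\alpha/4$, define

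$$X=\lambda G^{-1/2}(\tilde G-G)G^{-1/2},\qquad Y_x=X+xvv^\top,\qquad\phi(x)=\operatorname{tr}e^{Y_x}.$$

The next matrix $X'$ has the same eigenvalues as $CY_{\lambda\xi}C$, where $C=(I+vv^\top)^{-1/2}$. For a symmetric $Y$ and a unit vector $w$, Jensen's inequality gives

$$e^{w^\top CYCw}\le w^\top Ce^YCw+1-\|Cw\|_2^2.$$

Sum this over an eigenbasis of $CY_{\lambda\xi}C$. Since $C^2=I-vv^\top/(1+\sigma)$ and $\phi'(x)=v^\top e^{Y_x}v$, we obtain

$$\operatorname{tr}e^{X'}\le\phi(\lambda\xi)-\frac{\phi'(\lambda\xi)}{1+\sigma}+\frac{\sigma}{1+\sigma}.\tag{S.4}$$

Duhamel's formula and Hölder's inequality also give

$$0\le\phi''(x)=\int_0^1(v^\top e^{\tau Y_x}v)(v^\top e^{(1-\tau)Y_x}v)\,d\tau\le\sigma\phi'(x).$$

If $\pi<1$, then $\sigma\le1$, $|\lambda\xi|\sigma\le1/4$ and $\sigma\,\mathbb E\xi^2\le1/\alpha$. Thus $\phi'$ stays within a factor of two of $\phi'(0)$ between $0$ and $\lambda\xi$. Since $\mathbb E\xi=0$, Taylor's theorem gives $\mathbb E\phi(\lambda\xi)\le\phi(0)+\phi'(0)/16$, while the subtracted term in (S.4) is at least $\phi'(0)/4$. If $\pi=1$, then $\xi=0$. In both cases, given the past,

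$$\mathbb E\operatorname{tr}e^{X'}\le\operatorname{tr}e^X+\frac\sigma{1+\sigma}.$$

Hence $\mathbb E\operatorname{tr}e^X\le n+1+D$ at every time. A violation of (S.3) forces $\operatorname{tr}e^X\ge e^\ell$ for one sign of $\lambda$. By Markov's inequality, (S.3) holds throughout with high probability.

*Computing the probabilities.* Process the retained vectors in stages of $B=\Theta(n)$, with $B$ a power of two. In a stage, use variables $(y,r)\in\mathbb R^{n+1}\times\mathbb R^B$ with squared norm $y^\top\tilde Gy+\|r\|_2^2$, where $\tilde G$ is frozen at its value at the start of the stage. Send the equation $a^\top y/\sqrt\pi=r_j$ for the $j$th retained vector to case (iii) of Lemma S.2, with $q=48\ell^2$.

After each retention this supplies fresh independent vectors $y_1,\dots,y_q$ with law $\mathcal N(0,\tilde G^{-1})$ for the current $\tilde G$. Until the next retention, use

$$\hat\sigma=\frac1q\sum_j(a^\top y_j)^2,\qquad\pi=\min(1,4\alpha\hat\sigma).$$

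Given the past, the vectors that the source would present if nothing more were retained form a fixed sequence, independent of these probes. By chi-square concentration, $\hat\sigma$ is within a factor of two of $a^\top\tilde G^{-1}a$ for all of them, with high probability. Together with (S.3), this gives $\sigma\le4\hat\sigma\le16\sigma$.

To avoid circularity, apply both arguments to the process in which $\pi$ is raised to $\min(1,\alpha\sigma)$ whenever necessary. With high probability it is never raised, so this process agrees with the actual one.

Finally, $\sum\pi\le32\alpha D$ on this event. If $S$ counts the retentions, then $\exp(S-2\sum\pi)$ is a supermartingale, so $S\le64\alpha D+\ell$ with high probability. Computing the scores costs $\tilde O(\mathrm{nnz})$. There are $\tilde O(\delta^{-2})$ stages, each costing $\tilde O(n^\omega)$ by (S.2), including the update and factorization of $\tilde G$. ∎

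### S.4 Proofs of the upper bounds

*Proof of Theorem 1.* Send the rows of $[A_0\;b_0]$, followed by all added rows, to Lemma S.4. Pad them with zeros in deleted columns. For $x$ supported on the live columns and $\chi=(x,-1)$, assumption (2) gives $\|\chi\|_2^2\le\|A_tx-b_t\|_2^2$. By (S.3),

$$(1-\delta)\|A_tx-b_t\|_2^2\le\chi^\top\tilde G\chi\le(1+\delta)^2\|A_tx-b_t\|_2^2.$$

Since $(1+\delta)^3/(1-\delta)\le1+\varepsilon$, it suffices to minimize $\chi^\top\tilde G\chi$ within a factor of $1+\delta$.

This sampled problem undergoes $T'=\tilde O(n/\delta^2)$ tightening updates, counting the initial loading. Its optimum is nondecreasing and stays in $[\delta,2\kappa^2]$. We track it with randomness independent of the sampler. If the original stream is oblivious, the sampled stream is fixed once we condition on the sampler.

Let $B$ be the least power of four that is at least $n$. At the start of a stage, compute the exact minimizer $x^*$, the optimum $f$, and the block $H\succeq\delta I$ of $\tilde G$ indexed by the live columns. This costs $\tilde O(n^\omega)$. Use variables $w=(x-x^*,r)$ with $r\in\mathbb R^B$, and set

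$$\|w\|^2=(x-x^*)^\top H(x-x^*)+\|r\|_2^2,\qquad\theta=\frac{\delta f}{3(2B+\ell)}.$$

The dimension is $N\le2B$, and a Cholesky factorization supplies $F$. Encode a new row $(a^\top,\beta)$ by the equation $a^\top x-r_j=\beta$, with an unused coordinate $r_j$. Encode the deletion of a column by setting that coordinate of $x$ to zero. These equations are linearly independent.

After $i$ equations the optimum is $f+\|u_i\|^2$. Any $d\in\mathcal A_i$ yields an admissible $x$ with objective at most $f+\|d\|^2$. Run Lemma S.3. By (3), each output has objective at most $f+\|u_i\|^2+\delta f$, as required. An update pending at the end of a stage is answered by the first leaf of the next stage, which is active.

If the optimum grows by $\Delta$ in a stage, the number of idle leaves is at most

$$\min(B,\Delta/\theta)\le\frac{3(2B+\ell)}\delta\min(1,\Delta/f)\le\frac{6(2B+\ell)}{\delta}\ln\frac{f+\Delta}{f}.$$

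These bounds telescope to $\tilde O(n/\delta)$. There are at most $T'+1$ active leaves, and therefore $\tilde O(\delta^{-2})$ stages. Lemmas S.3 and S.4 give both cost bounds. In (b), square products can be done in $O(n^{\omega'+1/2})$ operations by blocking. ∎

*Proof of Theorem 2.* Work in phases. At the start of a phase, solve the current problem to accuracy $\delta$ and compute the objective $\varphi$ of that solution. Keep this output throughout the phase, setting new unknowns to zero. Relaxing updates cannot increase its objective.

We will maintain an estimate satisfying

$$(1-\delta)^2f_t\le\hat f_t\le(1+\delta)^2f_t.\tag{S.5}$$

Start a new phase as soon as $\hat f_t<(1-5\delta)\varphi$. Until then, the approximation ratio is at most $(1+\delta)^2/(1-5\delta)\le1+\varepsilon$. When a phase ends, the optimum has been multiplied by at most

$$\frac{(1-5\delta)(1+\delta)}{(1-\delta)^2}\le1-\delta.$$

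Since $1\le f_t\le\kappa^2$, there are $\tilde O(1/\delta)$ phases.

After fixing the output, draw a fresh sparse embedding $S$. The updates that the source would make if the phase never ended are now fixed, and are independent of $S$. Represent deleted rows by zero rows. Maintaining $S[A_t\;b_t]$ costs $\tilde O(\mathrm{nnz}/\delta)$ per phase.

Divide the phase into runs of at most $n$ updates, and let $b$ be the right-hand side at the start of a run. Deleting row $i$ has the same effect on the optimum as appending the $i$th coordinate vector as a column. Hence

$$f_t=\operatorname{dist}(b,\mathcal W_t)^2,$$

where $\mathcal W_t$ is spanned by the columns present at the start of the run and by one further vector per update. There are at most $2n$ spanning vectors. With high probability $S$ embeds every space $\operatorname{span}(b,\mathcal W_t)$, so $\operatorname{dist}(Sb,S\mathcal W_t)^2$ is within $1\pm\delta$ of $f_t$.

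For each spanning vector $v$, send the equation $(Sv)^\top w=0$ to case (iii) of Lemma S.2. Use the Euclidean norm, $\Theta(n)$ leaves and $q=\lceil48\ell^2/\delta^2\rceil$. For every current probe $z$, the number $(Sb)^\top z$ is a centered Gaussian with variance $\operatorname{dist}(Sb,S\mathcal W_t)^2$. Averaging the $q$ squares gives (S.5) with high probability.

By (S.2), a run costs $\tilde O((n/\delta^2)^\omega)$. There are $\tilde O(T/n+1/\delta)$ runs. Adding the costs of the static solves and the sketches proves the theorem. ∎

### S.5 Proof of Theorem 3

Let $M$ be the $n\times n$ matrix of an OMv instance. We compute the integer products $Mv$, which determine the Boolean ones. We may assume that $n$ is large and $\gamma<1/2$.

An expression $L\approx\beta$ denotes a row with residual $L-\beta$. In both constructions, the entries are dyadic rationals of $O(\log n)$ bits. Successive substitution in the listed rows shows that the smallest singular value of $[A_t\;b_t]$ is at least $n^{-O(1)}$. A common rescaling therefore gives integer entries and (2) with $\kappa=n^{O(1)}$.

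*Part (a).* The idea is to force successive outputs to have orthogonal errors, so that their average is accurate. We then use iterative refinement, as the reduction in [10] also does.

Put $W=n^{12}$. Let $K=\Theta(n^{(1-\gamma)/2})$ be a power of four, and put $\eta=K^{-1/2}$. Start a copy of the supposed algorithm with unknowns $x,y\in\mathbb R^n$ and rows

$$x\approx0,\qquad W(y-Mx)\approx0,\qquad0\approx1.$$

We keep a vector $x^\circ$, initially zero, and a matrix $R$, initially empty. To *impose* a vector $r$ means to append it to $R$ and add the row $Wr^\top x\approx Wr^\top x^\circ$. All norms in this section are Euclidean. Quantities are computed to accuracy $n^{-40}$, which the slack in the estimates absorbs.

The invariant is that $R$ has at most $n$ columns and that the entries of $R^\top R-I$ have absolute value at most $n^{-10}$. Thus $\|R^\top R-I\|\le n^{-9}$.

Each copy serves at most $K$ *requests*. A request supplies a unit vector $v$. It returns a vector $w$ with $\|w-v\|\le2/3$, together with $Mw$ to accuracy $n^{-10}$. Assume for now that $MR$ is known when the request starts. It is served as follows.

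1. Compute $c=(2I-R^\top R)R^\top v$ and $v'=v-Rc=(I-RR^\top)^2v$, using matrix–vector products. If $\|v'\|\le1/2$, return $w=Rc$ and $(MR)c$.
2. Otherwise put $r=v'/\|v'\|$. Save $x^-=x^\circ$, replace $x^\circ$ by $x^\circ+\eta r$, and impose $r$.
3. Repeat the following $300K$ times. Read the output $(x,y)$ and set $\nu=x-x^\circ$. If $\|\nu\|\le\eta/4$, stop and call this output $(\bar x,\bar y)$. Otherwise impose $\nu/\|\nu\|$. If the loop never stops early, let $(\bar x,\bar y)$ be the average of the outputs read.

We verify the invariant by induction. In step 2,

$$R^\top v'=(I-R^\top R)^2R^\top v,$$

so $\|R^\top r\|\le5n^{-18}$. Each move of $x^\circ$ therefore changes its residuals on earlier imposed rows by a vector of norm at most $5n^{-6}$. The total over all moves is at most $n^{-5}$. Also $\|x^\circ\|^2\le(1+n^{-9})K\eta^2=1+n^{-9}$.

The point $(x^\circ,Mx^\circ)$ thus has objective at most $5/2$. Every correct output has objective at most $5$, and consequently

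$$\|x\|\le2,\qquad\|y-Mx\|\le2/W,\qquad\|R^\top\nu\|\le3/W.$$

A vector imposed in step 3 therefore has inner product at most $12/(W\eta)\le n^{-11}$ in absolute value with each earlier column. The number of columns is at most $301K^2\le n$. This proves the invariant.

Each $\nu$ has norm at most $4$. By the invariant, an average of $300K$ of them has squared norm at most $16(1+n^{-9})/(300K)\le\eta^2/16$. Thus $\|\bar x-x^\circ\|\le\eta/4$ in either outcome of step 3. Since $\|v'\|\le1$, we may return

$$w=Rc+\frac{\|v'\|}{\eta}(\bar x-x^-)\qquad\text{and}\qquad(MR)c+\frac{\|v'\|}{\eta}(\bar y-Mx^-).$$

Here $R$ has its value from the start of the request. The product $Mx^-$ is known because $x^-$ is a recorded combination of the columns of that matrix. Apart from the supposed algorithm, a request costs $\tilde O(nK^2)$.

To answer an OMv query, issue a request for the normalized query vector, subtract the rescaled answer, and repeat on the remainder. After $O(\log n)$ requests the remainder has norm at most $n^{-3}$. Since $\|M\|\le n$, the accumulated product has error below $1/2$, and rounding recovers it exactly.

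Distribute the $O(n\log n)$ requests cyclically among $J=\Theta(n\log n/K)$ independent copies. After each sweep through the copies, multiply $M$ by all newly imposed vectors at once. There are $O(JK)=\tilde O(n)$ of them, so this takes time $O(n^{2.38})$ by fast integer matrix multiplication. It ensures that $MR$ is known whenever a request starts. There are at most $K$ sweeps.

The total time is

$$\tilde O\big(Jn^{5/2-\gamma}+n^2K^2+Kn^{2.38}\big)=\tilde O\big(n^{3-\gamma/2}+n^{2.88}\big),$$

and the failure probability is $O(J/n)=o(1)$. This contradicts the OMv hypothesis.

*Part (b).* Put $W=n^3$ and start with the rows

$$W(y-Mx)\approx0,\qquad W\Big(x-\sum_j\sigma_jv_j\Big)\approx0,\qquad W\sum_j\sigma_j\approx W,\qquad0\approx1,$$

where the sums are initially empty. When the query $v_t$ arrives, add the column of a new unknown $\sigma_t$, read the output, and then add the row $W\sigma_t\approx0$. This stream depends only on the OMv instance.

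When the output is read, the optimum is $1$. It is attained at $\sigma_t=1$, $\sigma_j=0$ for $j<t$, $x=v_t$ and $y=Mv_t$. In an output with objective at most $2$, every residual has absolute value at most $1$. Hence $|\sigma_j|\le1/W$ for $j<t$, and $|\sigma_t-1|\le n/W$. It follows that $\|x-v_t\|_\infty\le2n/W$ and

$$\|y-Mv_t\|_\infty\le\frac{2n^2+1}{W}<\frac12.$$

Rounding $y$ gives $Mv_t$. The reduction adds only $\tilde O(n^2)$ time, so a total time of $O(n^{3-\gamma})$ contradicts the OMv hypothesis. ∎
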